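# A coding theorem for optimization on amortized search spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator can be used offline to produce many designs, each optimal for some value of its parameters. We determine how many real experiments are then needed, when experiments are noisy pairwise comparisons and the unknown objective has convex, well-conditioned level sets. We first show that $O(\log N)$ comparisons suffice to compete with the best of any $N$ designs, in any dimension and without differentiability. In fixed dimension and at a nondegenerate maximum, we then find the exact first-order requirement: the surprisal of the optimum under the simulator, divided by the capacity of the feedback channel. This holds for every distribution of simulated designs, and no method does better, even if it is given the true model. For an amortized network, the optimal convergence exponent is the capacity divided by the local rank of its Jacobian. In contrast, methods that only test simulator-optimal designs can need exponentially more experiments.

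## 1 Introduction

We study the maximization of an expensive, unknown objective $U$ over a compact convex design space $\mathcal D\subset\mathbb R^D$:

$$x^\star\in\operatorname*{argmax}_{x\in\mathcal D}U(x).$$

Fauvel et al. (2026) exploit a simulator whose parameters $\phi\in\Phi$ have a known distribution $p$. They train a network $\mathcal E$ to map $\phi$ to the corresponding optimal design, and run Bayesian optimization on its image $\mathcal M=\mathcal E(\Phi)$. Their method, BOASS, is motivated by drug dosing, where each experiment is a day of treatment and the feedback may be no more than a preference between two regimens.

For a Matérn-$\nu$ Gaussian process (GP) objective and a $\rho$-dimensional manifold $\mathcal M$, they bound the simple regret $r_n$ after $n$ experiments by

$$r_n\le\Delta_{\mathcal M}+\widetilde O\big(n^{-\nu/(2\nu+\rho)}\big),\qquad \Delta_{\mathcal M}=U(x^\star)-\max_{\mathcal M}U. \tag{1}$$

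The budget that (1) requires is exponential in $\rho$. The authors note that their assumptions are difficult to justify. They also leave open what can be gained when the optimal design varies locally along only a few directions.

The underlying question is how many real experiments a simulator can replace. We answer it for preference feedback, assuming convex preferences instead of a GP prior. Let $\Pi$ be the law of $\mathcal E(\phi)$ for $\phi\sim p$. The answer is given by the *surprisal* of the optimum,

$$I(\varepsilon)=\log_2\frac1{\Pi(B(x^\star,\varepsilon))}.$$

Testing simulated designs at random takes about $2^{I(\varepsilon)}$ experiments to get within $\varepsilon$ of $x^\star$. We show that about $I(\varepsilon)$ are necessary and sufficient. The class of objectives is infinite-dimensional, and the simulator need not predict anything about $U$ except the location of its maximum.

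The paper makes four contributions:

- We introduce *median search*, which competes with the best of $N$ arbitrary designs after $O(\log N)$ comparisons, with no dependence on $D$ (Theorem 1). We also treat noisy scalar feedback (Proposition 2).
- We show that, in fixed dimension, comparisons can be used at full channel capacity (Theorem 3). A matching converse holds for every $\Pi$ (Theorem 4).
- We deduce the exact optimal convergence exponent in terms of the local rank of the network (Corollary 5).
- We prove that staying inside $\mathcal M$ can be exponentially costly, even with an exact simulator and exact evaluations (Proposition 6).

Section 2 reviews earlier work and Section 3 describes the method. Sections 4–6 state the results, and Section 7 discusses their scope. Proofs are in the appendices.

## 2 Related Work

**Learned search spaces and priors on the optimum.** Latent-space optimization (Gómez-Bombarelli et al., 2018) and BOASS query the range of a network, while $\pi$BO (Hvarfner et al., 2022) weights an acquisition function by a prior on the optimum. Localization improves the exponent of GP regret bounds, but with constants that depend on the dimension and the sample path (Iwazaki, 2025). Our use of the network is closer to that of Bora et al. (2017), who recover a signal near the range of a generator from linear measurements. Here the measurements pass through an unknown nonlinear objective.

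**Optimization from comparisons.** General bounds for convex objectives or preferences are at least linear in $D$ (Jamieson et al., 2012; Saha et al., 2021; Scheinberg and Xiong, 2026; Richtárik and Mahran, 2026). Smaller bounds are known when the objective has sparse gradients or depends on a few linear coordinates (Cai et al., 2022; Golovin et al., 2020; El Bakkali et al., 2026). We assume neither. Our converse combines the counting principle for comparison-based methods (Teytaud and Gelly, 2006) with the strong converse argument of Wolfowitz (1957).

**Search at the entropy rate.** On the line, probabilistic bisection is a classical way to search with noisy answers (Horstein, 1963; Burnashev and Zigangirov, 1974). Emamjomeh-Zadeh et al. (2016) search graphs by combining medians with multiplicative weights, and we borrow this combination. Their oracle names an edge towards the target, whereas ours returns one bit. Random projections were used for nearest-neighbor search by Kleinberg (1997), and Canal et al. (2019) select informative comparisons in a Euclidean ideal-point model. Both assume a known metric.

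Closest to our result, Karbasi et al. (2012) locate a target of entropy $H$ with $O(c^6(1+H))$ comparisons, where $c$ is the doubling constant of the prior. This constant is typically exponential in the intrinsic dimension. They compare only listed items, and they know the ranking induced by every possible target. By comparing designs outside the list, we remove both the factor $c^6$ and the need to know the rankings.

## 3 Median search method

Throughout, $D\ge2$, $U$ is defined on $\mathbb R^D$, balls are closed and Euclidean, and $B=B(0,1)$. The letter $C$ denotes a universal constant.

A comparison of $x$ with $x'$ has true answer $+1$ if $U(x)\ge U(x')$, and $-1$ otherwise. Each answer is reversed independently with a known probability $q\in[0,1/2)$. We write

$$\beta=1-2q,\qquad \mathrm{Cap}=1+q\log_2q+(1-q)\log_2(1-q).$$

The capacity $\mathrm{Cap}$ is of order $\beta^2$, and equals one bit when $q=0$.

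The method takes a tolerance $\gamma\in(0,1]$, a probe radius $h>0$ and a failure probability $\delta\in(0,1)$. Set

$$\eta=\frac{\beta\gamma}{200},\qquad T=\left\lceil\frac{\ln N+2\ln(4/\delta)}{\eta^2}\right\rceil,\qquad m=\left\lceil\frac{20\ln(4/\delta)}{\gamma}\right\rceil.$$

**Offline step.** Form a set $S\subset\mathcal D$ of $N$ designs, such as a net of $\mathcal M$ or a sample from $\Pi$. Give them equal weights $w_1(z)=1/N$.

**Online step.** For $t=1,\dots,T$:

1. Compute a weighted geometric median $x_t\in\operatorname{argmin}_x\sum_z w_t(z)\|z-x\|$. Its optimality condition provides vectors $v_t(z)\in B$ such that
$$\sum_z w_t(z)v_t(z)=0,\qquad v_t(z)=\frac{z-x_t}{\|z-x_t\|}\ \text{ for }z\ne x_t. \tag{2}$$
2. Draw $u_t$ uniformly in $B$. Compare $x_t+hu_t$ with $x_t-hu_t$, and call the answer $Y_t$.
3. Put $\xi_t=\sqrt{D+2}\,u_t$. With $Z_t$ the normalizing constant, update
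$$w_{t+1}(z)=w_t(z)\exp\big(\eta Y_t\langle\xi_t,v_t(z)\rangle\big)/Z_t.$$

**Selection step.** Draw $m$ of the medians uniformly with replacement. Scan them while keeping an incumbent, and decide each challenge by the majority of $\lceil2\beta^{-2}\ln(4m/\delta)\rceil$ comparisons. Return the final incumbent $\hat x$.

The medians lie in the convex hull of $S$, so every query is within $h$ of that hull.

By (2), no answer increases the total weight to first order. The weight of the best design does increase on average, as long as that design is clearly better than $x_t$. Each weight sees only one projection of $\xi_t$, so the variance of its update does not grow with $D$.

## 4 Regret analysis under median search

Our assumptions concern only the order that $U$ induces on designs.

- **(A1)** There is a 1-Lipschitz loss $\ell$ such that $U(y)>U(x)$ if and only if $\ell(y)<\ell(x)$. Preferences are convex: $U(y)>U(x)$ implies $U(x+s(y-x))>U(x)$ for $0<s\le1$.
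- **(A2)** $\ell(x^\star)=0$ and $\ell(x)\ge\|x-x^\star\|/\sqrt\kappa$ for all $x$, with $\kappa\ge1$ known.

Every concave $L$-Lipschitz objective satisfies (A1), with $\ell=-U/L$. Suppose instead that $U$ is $\mu$-strongly concave, has an $L$-Lipschitz gradient, and satisfies $\nabla U(x^\star)=0$. Then both assumptions hold with

$$\ell=\sqrt{2(U(x^\star)-U)/L},\qquad \kappa=L/\mu, \tag{3}$$

because $\|\nabla U\|^2\le2L(U(x^\star)-U)$. Both assumptions are preserved by any strictly increasing transformation of $U$.

**Theorem 1 (best of $N$ from $O(\log N)$ comparisons).** *For any $D$ and any set $S$ of $N$ designs, median search uses at most*

$$\frac{C}{\beta^2\gamma^2}\big(\ln N+\ln^2(4/\delta)\big)$$

*comparisons. Under (A1), with probability at least $1-\delta$,*

$$\ell(\hat x)\le\min_S\ell+\gamma\operatorname{diam}S+2h. \tag{4}$$

*If (A2) also holds and $\gamma=\alpha/\sqrt\kappa$ with $0<\alpha<1$, then on the same event*

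$$\ell(\hat x)\le\frac{(1+\alpha)\min_S\ell+2h}{1-\alpha}. \tag{5}$$

*In particular, $\alpha=1/2$ gives*

$$\|\hat x-x^\star\|\le\sqrt\kappa\,\big(3\operatorname{dist}(x^\star,S)+4h\big). \tag{6}$$

Appendix A contains the proof. The budget does not depend on $h$, and $S$ need not contain a good design.

To compare with (1), suppose that $\mathcal M$ has an $(\varepsilon\operatorname{diam}\mathcal M)$-net of size at most $(A_0/\varepsilon)^\rho$ for every $\varepsilon\le1$. No manifold structure is needed for this. Let $U$ be concave and $L$-Lipschitz. Taking $\varepsilon=n^{-1/2}$ and $h=\varepsilon\operatorname{diam}\mathcal M$ in (4) gives, with probability at least $1-\delta$,

$$r_n\le\underbrace{\Delta_{\mathcal M}}_{\text{search-space bias}}+\underbrace{\frac{CL\operatorname{diam}\mathcal M}{\beta}\sqrt{\frac{\rho\ln(A_0n)+\ln^2(4/\delta)}{n}}}_{\text{online optimization error}}. \tag{7}$$

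The intrinsic dimension is now a factor and has left the exponent.

For a net of the unit ball, (4) gives accuracy $\varepsilon$ from $O(D\varepsilon^{-2}\ln(1/\varepsilon))$ comparisons. For $\varepsilon\gtrsim D^{-1/2}$, Zhang et al. (2026) show that $\Omega(D\varepsilon^{-2}/\ln(1/\varepsilon))$ queries are needed even with exact values. The budget for (4) is therefore optimal up to logarithmic factors.

The method also applies to the Gaussian observation model behind (1).

**Proposition 2 (noisy values).** *Let $U$ be as in (3), and let evaluations have independent $\mathcal N(0,\sigma^2)$ noise. For any $S$ of size $N$ and any $\varepsilon>0$, a variant of median search uses at most*

$$C\kappa\Big(1+\frac{\kappa\sigma^2D}{\varepsilon^2}\Big)\big(\ln N+\ln^2(4/\delta)\big)$$

*evaluations. With probability at least $1-\delta$, its regret is at most $2(U(x^\star)-\max_SU)+\varepsilon$.*

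On a net of $\mathcal M$, the regret is $O(\Delta_{\mathcal M})+\widetilde O(\kappa\sigma\sqrt{D\rho/n})$. Without a simulator, it is at least of order $D/\sqrt n$ in the worst case (Shamir, 2013). Appendix B proves the proposition and shows that, for bounded queries, the factor $D$ in its budget is unavoidable.

## 5 The exact number of comparisons

We now fix $\mathcal D$ and let the budget grow. We add one local assumption.

- **(A3)** Near $x^\star$, $U$ is a strictly increasing transformation of a $C^2$ function $f$ whose Hessian at $x^\star$ is negative definite.

The method is given neither $f$ nor its Hessian.

**Theorem 3 (comparisons at capacity).** *For every $R<\mathrm{Cap}$, there is a method that takes a set $S\subset\mathcal D$ with $1\le|S|\le2^{Rn}$, makes at most $n$ comparisons, and has the following property. For every $U$ satisfying (A1)–(A3),*

$$\inf_S\ \Pr\left(\|\hat x-x^\star\|\le\frac{\operatorname{dist}(x^\star,S)+2^{-n^2}}{n}\right)\longrightarrow1.$$

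Thus, up to the negligible floor $2^{-n^2}$, about $\log_2N/\mathrm{Cap}$ comparisons give a design closer to $x^\star$ than all $N$ candidates. The method spends $o(n)$ comparisons on localizing the optimum and learning the local metric. It spends the rest on a randomized bisection of $S$ (Appendix C).

Applying Theorems 1 and 3 to samples from $\Pi$ gives our characterization. Let $V_q=q(1-q)\log_2^2((1-q)/q)$, with $V_0=0$.

**Theorem 4 (coding theorem).** *Let $\Pi$ be any probability distribution on $\mathcal D$.*

1. ***Finite budgets.*** *Given $H\ge0$ and $\varepsilon>0$, median search on a sample from $\Pi$ uses at most $C\kappa\beta^{-2}(H+\ln^2(4/\delta))$ comparisons. For every $U$ satisfying (A1)–(A2) with $I(\varepsilon)\le H$, it achieves $\|\hat x-x^\star\|\le7\sqrt\kappa\,\varepsilon$ with probability at least $1-2\delta$.*

2. ***Achievability.*** *For each $R<\mathrm{Cap}$, there is a method using samples from $\Pi$ and $n$ comparisons with the following property. If $U$ satisfies (A1)–(A3), $\varepsilon_n\ge2^{-n^2}$, and $I(2\varepsilon_n)\le Rn$ for large $n$, then $\Pr(\|\hat x-x^\star\|\le\varepsilon_n)\to1$.*

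3. ***Converse.*** *Let $U$ have any law under which $x^\star\sim\Pi$. Every method using $n$ comparisons, even one that knows this law, satisfies for all $\varepsilon,t>0$*
$$\Pr\Big(\|\hat x-x^\star\|\le\varepsilon\ \text{ and }\ I(2\varepsilon)\ge n\,\mathrm{Cap}+2t\Big)\le2^{-t}+\frac{nV_q}{t^2}.$$

Parts 2 and 3 place the threshold at

$$n\sim I(2\varepsilon)/\mathrm{Cap},$$

with no regularity condition on $\Pi$. To first order, a correct and complete model of the objective is worth no more than the ability to sample its optimizer.

If the simulator is doubtful, one can replace $\Pi$ by its equal mixture with the uniform law on $\mathcal D$. The surprisal is then within one bit of the smaller of the two.

The next result answers, in this feedback model, the question of Fauvel et al. about locally low-dimensional variation.

**Corollary 5 (local rank).** *Suppose that, near $\phi_0$, the map $\mathcal E$ is $C^1$ with constant rank $k\ge1$, and $p$ has a continuous positive density.*

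1. *For each $R<\mathrm{Cap}$, a method that knows neither $k$ nor $\phi_0$ achieves*
$$\Pr\big(\|\hat x-x^\star\|\le2^{-Rn/k}\big)\to1$$
*for every $U$ satisfying (A1)–(A3) with $x^\star=\mathcal E(\phi_0)$.*
2. *There is a neighborhood $W$ of $\phi_0$ such that, if $x^\star=\mathcal E(\phi)$ with $\phi\sim p(\cdot\mid W)$ and $R>\mathrm{Cap}$, this probability tends to zero for every method.*

Halving the error therefore costs $k/\mathrm{Cap}$ comparisons asymptotically, whatever the numbers of design variables and simulator parameters. Networks built from affine, ReLU, tanh and softmax layers are analytic with locally constant rank near almost every input. Taking $\mathcal E$ to be the identity gives the optimal exponent without a simulator, $\mathrm{Cap}/D$. Theorem 4 and Corollary 5 are proved in Appendix D.

## 6 The cost of staying in the amortized search space

Median search uses $\mathcal M$ to describe where the optimum may be, but it experiments near averages of points of $\mathcal M$. Leaving $\mathcal M$ is necessary.

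**Proposition 6.** *Consider randomized methods that observe $n$ exact values of $U$ at points of $\mathcal M$.*

1. *Let $\mathcal M$ be the unit sphere of $\mathbb R^{\rho+1}\subseteq\mathbb R^D$. There are concave objectives $(U_z)_{z\in\mathcal M}$ satisfying (A1)–(A2) with $\kappa=16$ and $x^\star=z$ such that, for uniform $z$, every such method has*
$$\Pr(\|\hat x-z\|\le1/2)\le(n+1)e^{-(\rho+1)/8}.$$
*For fixed $q$ and $\delta$, median search reaches this accuracy with $O(\rho)$ comparisons.*

2. *Let $\mathcal M$ be any compact $C^2$ submanifold without boundary, of dimension $\rho\ge1$, and suppose that the method also returns a point of $\mathcal M$. Then for some concave 1-Lipschitz $U$ with $\Delta_{\mathcal M}=0$, its regret is at least $c_{\mathcal M}n^{-2/\rho}$ with probability at least $1/2$. Here $c_{\mathcal M}>0$ depends only on $\mathcal M$.*

The proof is in Appendix E. Part 2 covers every manifold allowed in the analysis of BOASS. For $\rho>4$, no choice of kernel or acquisition function on $\mathcal M$ can match (7).

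## 7 Discussion

Under convex preferences, the value of a simulator can be measured in bits. Each bit it supplies about the location of the optimum saves, asymptotically, $1/\mathrm{Cap}$ comparisons.

Convexity is a different hypothesis from a GP prior, and it excludes multimodal objectives. It does appear in the Levodopa study of Fauvel et al. Their misspecified utility is minus a Euclidean distance between cumulative dose profiles, and satisfies (A1)–(A3) with $\kappa=1$ as a function of the profile. Their concentration utility is a concave quadratic in the doses when intake times and clearance are held fixed. Our results do not cover their limits on the number of intakes, tablet sizes or daily dose changes.

There are three further limitations. The constants in Theorem 1 are far too large for a budget of fifty trials. Computation scales with $N$, which is exponential in the surprisal. Finally, the capacity result assumes that the error probability stays fixed as designs become close. When it does not, as with Gaussian noise, we obtain only the polynomial rate of Proposition 2.

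## Appendix A. Regret bound for median search

Let $u$ be uniform in $B$ and $\xi=\sqrt{D+2}\,u$. For a unit vector $v$,

$$\mathbb E\langle u,v\rangle^{2j}=\frac{(2j-1)!!}{(D+2)(D+4)\cdots(D+2j)}.$$

Consequently, for every $v\in B$,

$$\mathbb E|\langle\xi,v\rangle|\le1,\qquad \mathbb E\cosh(\eta\langle\xi,v\rangle)\le e^{\eta^2/2}. \tag{8}$$

Let $\lambda$ be the probability measure with density $\frac{D+2}2(1-\|u\|^2)$ relative to the uniform law on $B$.

For a unit vector $v$, call a function $G$ on $B$ *$(v,\gamma)$-monotone* if $G(u+se)\ge G(u)$ whenever $s\ge0$, $e\in B(v,\gamma)$, and both points lie in $B$.

### A.1 The information in one comparison

**Lemma 7.** *If $G$ is bounded, measurable, odd and $(v,\gamma)$-monotone, then*

$$\mathbb E\big[G(u)\langle\xi,v\rangle\big]\ge\frac\gamma\pi\,\mathbb E_\lambda|G|.$$

The proof combines integration by parts, as in Flaxman et al. (2005), with the Maurey–Pisier rotation argument (Pisier, 1986).

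*Proof.* Let $y$ have a smooth even density supported in $B$. The functions $u\mapsto\mathbb E_yG((1-s)u+sy)$ are smooth, odd and $(v,\gamma)$-monotone. They converge to $G$ in $L^1(B)$ as $s\downarrow0$. We may therefore assume that $G$ is smooth.

Monotonicity gives $\langle\nabla G,e\rangle\ge0$ for every $e\in B(v,\gamma)$, so $\partial_vG\ge\gamma\|\nabla G\|$. Since $1-\|u\|^2$ vanishes on the boundary, integration by parts yields

$$\sqrt{D+2}\ \mathbb E[G(u)\langle\xi,v\rangle]=\mathbb E_\lambda\partial_vG\ge\gamma\,\mathbb E_\lambda\|\nabla G\|. \tag{9}$$

Fix $0<r\le1$. Draw a uniform orthonormal pair $(a,b)$ and set $c(s)=r(a\cos s+b\sin s)$. By oddness,

$$2|G(ra)|\le\int_0^\pi|\langle\nabla G(c(s)),c'(s)\rangle|\,ds.$$

The point $c(s)$ is uniform on the sphere of radius $r$. Given $c(s)$, the vector $c'(s)/r$ is uniform on the unit sphere of $c(s)^\perp$. By Cauchy–Schwarz,

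$$2\,\mathbb E|G(ra)|\le\frac{\pi}{\sqrt{D-1}}\,\mathbb E\|\nabla G(ra)\|.$$

Integrate over the radial law of $\lambda$ and substitute in (9). The result follows because $2\sqrt{(D-1)/(D+2)}\ge1$. ∎

Fix $z\in\operatorname{argmin}_S\ell$. Call a point $x$ *poor* if

$$\ell(x)>\ell(z)+\gamma\|z-x\|+2h. \tag{10}$$

**Lemma 8.** *Assume (A1). Let $x$ be poor and $v=(z-x)/\|z-x\|$. Then $F(u)=U(x+hu)-U(x-hu)$ is odd, $(v,\gamma)$-monotone, and nonzero almost everywhere on $B$.*

*Proof.* Take $y\in B(x,h)$ and $e\in B(v,\gamma)$, and put $y'=y+\|z-x\|e$. Then $\|y'-z\|\le h+\gamma\|z-x\|$, so (10) gives

$$\ell(y')<\ell(x)-h\le\min_{B(x,h)}\ell.$$

In particular, $y'\notin B(x,h)$. Any point $y+se\in B(x,h)$ with $s>0$ therefore lies strictly between $y$ and $y'$. By (A1), $U(y+se)>U(y)$.

It follows that both $U(x+hu)$ and $-U(x-hu)$ increase strictly as $u$ moves in direction $e$. Taking $e=v$ shows that $F$ has at most one zero on each line parallel to $v$. ∎

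Let $G_t(u)$ be the mean of $Y_t$ given the past and $u_t=u$. We will use only the following two properties.

- **(F1)** $|G_t|\le\beta$.
- **(F2)** If $x_t$ is poor, then $G_t$ agrees almost everywhere with an odd $(v_t(z),\gamma)$-monotone function, and $\mathbb E_\lambda|G_t|\ge\beta/4$.

Both hold in our model: at a poor point, Lemma 8 gives $G_t=\beta\operatorname{sign}F$ almost everywhere.

### A.2 Growth of the best weight

**Lemma 9.** *Under (F1)–(F2), with probability at least $1-\delta/2$, at least $\gamma T/20$ of the rounds have a median that is not poor.*

*Proof.* Write $\mathbb E_t$ for expectation given the history before round $t$. Set $X_t=Y_t\langle\xi_t,v_t(z)\rangle$ and $a_t=\mathbb E_tX_t$. By (F1) and (8), $a_t\ge-\beta$ in every round. By (F2) and Lemma 7, $a_t\ge\beta\gamma/13$ when $x_t$ is poor.

We use the inequality $e^s\le s+2\cosh s-1$. By (2), the linear terms cancel in the normalizer, whatever the answer:

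$$Z_t\le\sum_{z'}w_t(z')\big(2\cosh(\eta\langle\xi_t,v_t(z')\rangle)-1\big).$$

Thus $\mathbb E_tZ_t\le2e^{\eta^2/2}-1\le e^{\eta^2}$. The same inequality gives

$$\mathbb E_te^{-\eta X_t}\le e^{\eta^2}-\eta a_t\le1+2\eta^2-\eta a_t\le e^{2\eta^2-\eta a_t}.$$

Apply Markov's inequality to the two corresponding product supermartingales. With probability at least $1-\delta/2$,

$$\sum_t\ln Z_t\le T\eta^2+\ln\frac4\delta,\qquad \eta\sum_ta_t\le\eta\sum_tX_t+2T\eta^2+\ln\frac4\delta.$$

Since $w_{T+1}(z)\le1$, we also have $\eta\sum_tX_t\le\ln N+\sum_t\ln Z_t$. The choice of $T$ now gives

$$\sum_ta_t\le4\eta T=\beta\gamma T/50.$$

If $J$ rounds are not poor, then $(T-J)\gamma/13-J\le\gamma T/50$. Since $\gamma\le1$, this implies $J\ge37\gamma T/700\ge\gamma T/20$. ∎

### A.3 Proof of Theorem 1

On the event of Lemma 9, all $m$ sampled medians are poor with probability at most $e^{-m\gamma/20}\le\delta/4$. By Hoeffding's inequality, each challenge selects a strictly worse design with probability at most $\delta/(4m)$. Hence, with probability at least $1-\delta$, some median $x$ satisfies

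$$\ell(\hat x)\le\ell(x)\le\ell(z)+\gamma\|z-x\|+2h.$$

Since $x$ lies in the convex hull of $S$, this proves (4).

Under (A2), $\|z-x\|\le\sqrt\kappa(\ell(z)+\ell(x))$. Substituting and rearranging bounds $\ell(x)$ by the right side of (5). For (6), use (A2) and $\min_S\ell\le\operatorname{dist}(x^\star,S)$.

The selection step takes at most $m\lceil2\beta^{-2}\ln(4m/\delta)\rceil\le C\beta^{-2}\gamma^{-2}\ln^2(4/\delta)$ comparisons. Adding $T$ gives the stated budget. ∎

## Appendix B. Noisy scalar feedback

**Proof of Proposition 2.** Use the loss (3) and set

$$\gamma=\frac1{10\sqrt\kappa},\qquad h^2=\frac{\varepsilon}{20L},\qquad s_0=\frac{L\gamma h^2}{4\sqrt D}.$$

Run the online step with $\beta=1$. Implement each comparison by averaging $1+\lfloor\sigma^2/s_0^2\rfloor$ evaluations of each design. This costs $O(1+\kappa\sigma^2D/\varepsilon^2)$ evaluations per round.

Property (F1) is immediate. The function $G_t$ is an odd nondecreasing function of $F$. The difference of the two averages has variance at most $2s_0^2$, so $|G_t|\ge1/2$ wherever $|F|\ge s_0$. By Lemma 8, (F2) will follow once we show that $\lambda(|F|<s_0)\le1/2$ at a poor point $x$.

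For $y\in B(x,h)$, put $y'=y+z-x$. By (10), $\ell(y)-\ell(y')>\gamma\|z-x\|$ and $\ell(y)+\ell(y')>h$. Concavity gives

$$\partial_vU(y)\ge\frac{U(y')-U(y)}{\|z-x\|}=\frac L2\cdot\frac{\ell(y)^2-\ell(y')^2}{\|z-x\|}\ge\frac{L\gamma h}2.$$

Thus $\partial_vF\ge L\gamma h^2$. On every line parallel to $v$, the set $\{|F|<s_0\}$ therefore has length at most $1/(2\sqrt D)$.

On each such line, the density of $\lambda$ is largest at $\langle u,v\rangle=0$. The marginal density of $\langle u,v\rangle$ at zero is

$$\Big(\int_{-1}^1(1-s^2)^{(D+1)/2}\,ds\Big)^{-1}\le\sqrt D,$$

by Bernoulli's inequality on $|s|\le D^{-1/2}$. Hence $\lambda(|F|<s_0)\le1/2$, which proves (F2).

As in Appendix A.3, with probability at least $1-3\delta/4$, one of the $m$ sampled medians satisfies $\ell(x)\le(11\ell(z)+20h)/9$. The inequality $(a+b)^2\le\frac43a^2+4b^2$ gives $\ell(x)^2\le2\ell(z)^2+20h^2$. The regret of $x$ is therefore at most twice that of $z$, plus $\varepsilon/2$.

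Finally, evaluate each sampled median $1+\lfloor32\sigma^2\varepsilon^{-2}\ln(8m/\delta)\rfloor$ times and return the one with the best average. With probability at least $1-\delta/4$, all averages are accurate to $\varepsilon/4$. This step adds at most $\varepsilon/2$ to the regret and fits within the budget. ∎

**Necessity of the factor $D$.** Take $S=\{e_1,\dots,e_D\}$ and $U_i(x)=-\|x-e_i\|^2/2$, with queries in $B(0,2)$. Let $P_i$ be the law of the history under $U_i$, and $P_0$ its law under $-(\|x\|^2+1)/2$. The two objectives differ by the $i$th coordinate of $x$, so

$$\sum_i\mathrm{KL}(P_0\|P_i)\le2n/\sigma^2.$$

Regret below $1/4$ identifies $i$. By Pinsker's inequality, its average probability is at most $1/D+\sqrt{n/(\sigma^2D)}$. Thus $\Omega(\sigma^2D)$ evaluations are needed, although $\ln N=\ln D$.

## Appendix C. Bisection at capacity

We prove Theorem 3. Choose $q',\tau\in(0,1/2)$ such that

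$$R_1:=1+(1-q)\log_2(1-q')+q\log_2q'-\log_2(1+2\tau)>R.$$

This is possible with $\tau$ small, taking $q'=q$ if $q>0$ and $q'$ small otherwise.

Put $h=2^{-n^2}$ and $A=-\nabla^2f(x^\star)$. Let $z^\star$ be a point of $S$ nearest to $x^\star$, and let $d=\|z^\star-x^\star\|$. Call a point $b$ *near* if $\|b-x^\star\|\le n(d+h)$, and *far* otherwise.

We take $n$ large. The estimates below may depend on $U$, $\mathcal D$, $q$ and $R$, but are uniform in $S$. By (A2) and (A3), $\nabla f(x^\star)=0$, so

$$\nabla f(y)=A(x^\star-y)+o(\|x^\star-y\|). \tag{11}$$

### C.1 Localization

Run median search on an $n^{-2}$-net of $\mathcal D$, with probe radius $n^{-2}$, $\alpha=1/2$ and $\delta=1/n$. This takes $O(\ln^2n)$ comparisons. By (6), with probability tending to one, the output $x_0$ satisfies

$$\|x_0-x^\star\|\le7\sqrt\kappa/n^2.$$

We condition on this event.

### C.2 Learning the local metric

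Let $e_0=e_1+\dots+e_D$. For each $i=0,\dots,D$, draw $\lceil\sqrt n\rceil$ independent uniform unit vectors $\theta$. For each one, compare $x_0+e_i/n+\theta/n^2$ with $x_0+e_i/n-\theta/n^2$. Let $g_i$ be the average of $-Y\theta$ over these comparisons.

By (11), $n\nabla f=-Ae_i+o(1)$ on all the segments between compared points. The true answer is therefore $-\operatorname{sign}\langle Ae_i,\theta\rangle$, except on a set of directions of probability $o(1)$. By Chebyshev's inequality,

$$g_i\longrightarrow\beta\,\mathbb E|\theta_1|\,\frac{Ae_i}{\|Ae_i\|}\quad\text{in probability}.$$

Solve $g_0=\sum_{i=1}^Dc_ig_i$, and let $\widehat A$ have columns $c_ig_i$. Since $Ae_0=\sum_{i\ge1}Ae_i$, we have $c_i\to\|Ae_i\|/\|Ae_0\|$. Hence $\widehat A$ converges in probability to a positive multiple of $A$.

Set $P=\widehat A^{-1}/\|\widehat A^{-1}\|$, or $P=\mathrm{Id}$ if either inversion fails. Then $P^\top A\to c\,\mathrm{Id}$ in probability, where $c=1/\|A^{-1}\|$. We condition on the event, of probability tending to one, that $\|P^\top A-c\,\mathrm{Id}\|$ is below a suitable deterministic sequence tending to zero.

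### C.3 Finding a near point

Let $S'=S\cap B(x_0,1/n)$, and skip this stage if it is empty. Start with uniform weights on $S'$, and repeat the following for $T'=n-\lceil n^{2/3}\rceil$ rounds.

1. Draw a uniform unit vector $\theta$ and sort the points $z\in S'$ by $\langle z,\theta\rangle$. In that order, assign them consecutive subintervals of $[0,1]$ of lengths $w_t(z)$.
2. Draw a uniform number in $[\frac12-\tau,\frac12+\tau]$. Let $b$ be the point whose interval contains it.
3. Compare $b+hP\theta$ with $b-hP\theta$, and call the answer $Y$.
4. Multiply the weight of $z$ by $2(1-q')$ if $Y\langle z-b,\theta\rangle>0$, and by $2q'$ otherwise. Normalize.

The random quantile has two properties. First, each open side of the hyperplane through $b$ with normal $\theta$ has weight at most $\frac12+\tau$. The normalizer is therefore at most $1+2\tau$. Second,

$$\Pr(b=z\mid\text{past},\theta)\le\frac{w_t(z)}{2\tau}. \tag{12}$$

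We claim that, with probability tending to one, $x_0$ or one of the chosen points $b$ is near. If $d>1/(2n)$, then $x_0$ is near. Assume therefore that $d\le1/(2n)$, so that $z^\star\in S'$.

Let $b\in S'$ be far, and let $y$ lie on the segment between $b\pm hP\theta$. Then $\|y-x^\star\|\le3/n$, and

$$\|(x^\star-y)-(z^\star-b)\|\le d+h\le\frac{\|z^\star-b\|}{n-1}.$$

Together with (11) and Appendix C.2, this gives a deterministic sequence $\omega_n\to0$ such that

$$\|P^\top\nabla f(y)-c(z^\star-b)\|\le c\,\omega_n\|z^\star-b\|. \tag{13}$$

Call a round *ambiguous* if $b$ is far and $|\langle z^\star-b,\theta\rangle|\le\omega_n\|z^\star-b\|$. If $b$ is far and the round is not ambiguous, integrating (13) along the segment shows that the true answer is $\operatorname{sign}\langle z^\star-b,\theta\rangle$.

Although $b$ depends on $\theta$, (12) bounds the conditional probability of an ambiguous round by

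$$\sum_{z\text{ far}}\frac{w_t(z)}{2\tau}\Pr\big(|\langle z^\star-z,\theta\rangle|\le\omega_n\|z^\star-z\|\big)\le\frac{\Pr(|\theta_1|\le\omega_n)}{2\tau}=o(1).$$

Let $K$ count the rounds that are ambiguous or have a reversed answer. By Markov's inequality and the law of large numbers, $K\le qT'+o_{\Pr}(n)$.

If every chosen point is far, then $z^\star$ receives the smaller multiplier at most $K$ times. In that case,

$$\begin{aligned}\log_2w_{T'+1}(z^\star)&\ge-Rn+T'\log_2\frac{2}{1+2\tau}+(T'-K)\log_2(1-q')+K\log_2q'\\&\ge(R_1-R)n-o_{\Pr}(n).\end{aligned}$$

A weight cannot exceed one, so this case has probability tending to zero. The claim follows.

### C.4 Final selection

Let $\Gamma$ be an $n^{-3}$-net of $B$ of size polynomial in $n$. Form all points $b+2^{-j}g$, where $b$ is $x_0$ or a chosen point, $0\le j\le n^2$, and $g\in\Gamma$. Project them onto $\mathcal D$ to obtain a set $S''$ of polynomial size.

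Let $b$ be a near point among these centers. Since $\|b-x^\star\|\le1$, there is a largest $j\le n^2$ with $2^{-j}\ge\|b-x^\star\|$. It satisfies $j\ge0$ and $2^{-j}\le2n(d+h)$. Projection does not increase distances to $x^\star$, so

$$\operatorname{dist}(x^\star,S'')\le2(d+h)/n^2.$$

Run median search on $S''$ with probe radius $h/n^2$, $\alpha=1/2$ and $\delta=1/n$. By (6), with probability tending to one,

$$\|\hat x-x^\star\|\le10\sqrt\kappa\,(d+h)/n^2\le(d+h)/n.$$

Stages C.1, C.2 and C.4 use $O(\sqrt n)$ comparisons in total, so the budget is respected for large $n$. ∎

## Appendix D. Surprisal and local rank

**Theorem 4, parts 1 and 2.** A sample of $N$ independent designs from $\Pi$ misses $B(x^\star,\varepsilon)$ with probability at most $\exp(-N2^{-I(\varepsilon)})$.

For part 1, take $N=\lceil2^H\ln(4/\delta)\rceil$ and apply (6) with $h=\varepsilon$.

For part 2, choose $R'\in(R,\mathrm{Cap})$ and take $N=\lfloor2^{R'n}\rfloor$. Then $\operatorname{dist}(x^\star,S)\le2\varepsilon_n$ with probability tending to one. Theorem 3, applied at rate $R'$, gives an error of at most $3\varepsilon_n/n\le\varepsilon_n$. ∎

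**Theorem 4, part 3.** Let $Q$ be the law of the method's output when its answers are independent fair signs. This law does not depend on $U$.

Fix $U$ and the method's random seed. An answer sequence containing $K$ reversals has probability $q^K(1-q)^{n-K}$, compared with $2^{-n}$ under fair signs. Under the true law, the base-two logarithm of this ratio has mean $n\,\mathrm{Cap}$ and variance $nV_q$. Splitting according to whether it exceeds $n\,\mathrm{Cap}+t$, and averaging over the seed, gives

$$\Pr(\|\hat x-x^\star\|\le\varepsilon\mid U)\le\frac{nV_q}{t^2}+2^{n\mathrm{Cap}+t}\,Q(B(x^\star,\varepsilon)). \tag{14}$$

Put $a=2^{-n\mathrm{Cap}-2t}$ and $E=\{x:\Pi(B(x,2\varepsilon))\le a\}$. If $B(y,\varepsilon)$ contains a point $x\in E$, then it is contained in $B(x,2\varepsilon)$. Hence $\Pi(E\cap B(y,\varepsilon))\le a$ for every $y$. By Fubini's theorem,

$$\int_EQ(B(x,\varepsilon))\,d\Pi(x)=\int\Pi(E\cap B(y,\varepsilon))\,dQ(y)\le a.$$

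Integrating (14) over the event $x^\star\in E$ completes the proof. ∎

**Corollary 5.** By the constant rank theorem, local $C^1$ changes of coordinates turn $\mathcal E$ into the projection on $k$ coordinates. Let $W$ be a small cube centered at $\phi_0$ in these coordinates. The coordinate changes are bi-Lipschitz there, and the density is bounded above and below. Thus there are constants $c_1,c_2>0$ such that, for small $\varepsilon$,

$$\Pi(B(\mathcal E(\phi_0),\varepsilon))\ge c_1\varepsilon^k,\qquad \sup_x\Pr(\mathcal E(\phi)\in B(x,\varepsilon)\mid\phi\in W)\le c_2\varepsilon^k.$$

Take $\varepsilon_n=2^{-Rn/k}$, where we may assume $R>0$. The first inequality gives $I(2\varepsilon_n)\le Rn+O(1)$. Part 1 then follows from Theorem 4(2), applied at a rate between $R$ and $\mathrm{Cap}$.

By the second inequality, the surprisal under the conditional law is at least $Rn-O(1)$. Part 2 follows from Theorem 4(3), applied to that law with $t=n^{2/3}$. ∎

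## Appendix E. Lower bounds for restricted search

**Proposition 6, part 1.** For $z\in\mathcal M$, let $K_z=\operatorname{conv}(B\cup\{2z\})$, and define

$$\ell_z(x)=\tfrac12\inf\{s>0:x-z\in s(K_z-z)\},\qquad U_z=-\ell_z.$$

We have $B(z,1/2)\subset K_z\subset B(z,2)$. Hence $\ell_z$ is convex and 1-Lipschitz, and $\ell_z(x)\ge\|x-z\|/4$. This verifies (A1)–(A2) with $\kappa=16$.

If $x\in\mathcal M$ and $\langle x,z\rangle\le1/2$, then the half-space $\{y:\langle x,y\rangle\le1\}$ supports $K_z$ at $x$. Therefore $\ell_z(x)=1/2$.

Fix the method's seed and run it with every observed loss equal to $1/2$. The real run is identical unless one of these $n$ queries satisfies $\langle x,z\rangle>1/2$. Each such event has probability at most $e^{-(\rho+1)/8}$, by the standard bound on spherical caps.

If the output of this reference run is within $1/2$ of $z$, then its normalized projection $x'$ on $\mathbb R^{\rho+1}$ satisfies $\langle x',z\rangle\ge\sqrt3/2$. This contributes one more cap, and a union bound gives the lower bound.

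For median search, take a $1/56$-net of $\mathcal M$, of size at most $113^{\rho+1}$, and apply (6) with $h=1/56$. ∎

**Proposition 6, part 2.** Let $x_0$ maximize the norm on $\mathcal M$, and put $\theta_0=x_0/\|x_0\|$. For all $x\in\mathcal M$,

$$\langle\theta_0,x-x_0\rangle\le-\frac{\|x-x_0\|^2}{2\|x_0\|}. \tag{15}$$

Let $\theta_y$ be the projection of $\theta_0$ on the normal space at $y\in\mathcal M$. It is continuous in $y$ and equals $\theta_0$ at $x_0$. We claim that, for some $c>0$ and some open neighborhood $W$ of $x_0$ in $\mathcal M$,

$$\langle\theta_y,x-y\rangle\le-c\|x-y\|^2\qquad(y\in W,\ x\in\mathcal M). \tag{16}$$

In a $C^2$ chart at $x_0$, (15) shows that $\langle\theta_0,\cdot\rangle$ has negative definite Hessian at $x_0$. For $y$ close to $x_0$, the function $\langle\theta_y,\cdot\rangle$ is therefore uniformly strongly concave on a fixed ball of the chart. It has a critical point at $y$, which gives (16) for $x$ in that ball. Outside the ball, (15) is bounded away from zero, so (16) follows by continuity after shrinking $W$ and $c$.

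By (15), we can choose $c_0>0$ such that $g(x)=\langle\theta_0,x_0-x\rangle-c_0$ is nonnegative on $\mathcal M\setminus W$. The set $\{x\in\mathcal M:g(x)<-c_0/2\}$ is open and nonempty. It therefore contains $2(n+1)$ points $z_j$ at mutual distances at least $2r$, where $r=c'n^{-1/\rho}$ and $c'$ depends only on $\mathcal M$. Decrease $c'$ so that $cr^2\le c_0/2$. Define

$$\ell_j(x)=\max\Big\{-cr^2,\ g(x),\ \sup_{y\in W,\ \|y-z_j\|\ge r}\langle\theta_y,x-y\rangle\Big\}.$$

Each $\ell_j$ is convex and 1-Lipschitz. By (16), it attains its global minimum $-cr^2$ at $z_j$. Thus $U_j=-\ell_j$ has no search-space bias.

Let $x\in\mathcal M$ satisfy $\|x-z_j\|\ge r$. The supremum in the definition is at most zero, and equals zero if $x\in W$. If $x\notin W$, then $g(x)\ge0$. In both cases $\ell_j(x)=\max\{0,g(x)\}$.

Fix the method's seed and run it on the loss $\max\{0,g\}$. Its $n$ queries and its output are at distance less than $r$ from at most $n+1$ of the points $z_j$. For every other $j$, the run on $U_j$ is identical and has regret at least $cr^2$. Averaging over the seed and over $j$ shows that some $U_j$ has regret at least $c(c')^2n^{-2/\rho}$ with probability at least $1/2$. ∎
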